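# Advantage in Quantum Estimation and Agnostic PAC Learning Does Not Require Inverse Access to Small Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Without the inverse of a state-preparation unitary, estimating an expectation value and probably approximately correct (PAC) learning are in the worst case no faster than sampling. The unitaries in these lower bounds take at least as many bits to describe as the algorithm has queries. We ask what happens when the unitary is an unknown circuit of small size or, more generally, belongs to a known family of $2^s$ unitaries.

We show that inverse queries can then always be removed. The acceptance probability of any algorithm with $k$ queries to $U$, $U^\dagger$, $U^*$ and $U^\top$ can be estimated to error $\eta$ with $\widetilde O(sk^2/\eta)$ forward queries, independently of the dimension. At constant error, $sk^2$ is optimal up to logarithmic factors. Expectation values cost $\widetilde\Theta(\min\{\sqrt s/\eta,1/\eta^2\})$ forward queries, so every polynomial-size circuit admits Heisenberg scaling without its inverse. Every concept class of fixed VC dimension $d$ is agnostically learnable with $\widetilde O(s^{3/2}\varepsilon^{-2d/(d+1)})$ forward queries, and the exponent of $\varepsilon$ is optimal. All bounds concern queries rather than computation time.

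## 1 Introduction

A quantum learner may receive copies of a quantum example, a unitary $U$ that prepares it, or both $U$ and $U^\dagger$. Copies are asymptotically no better than classical examples [2]. The pair $U,U^\dagger$ gives a quadratic improvement in the accuracy of realizable learning [3]. Isogai, Yoshida and Murao [1] settled the intermediate model: in the worst case over completions of $U$ and ambient dimensions, forward queries are no better than copies. Tang and Wright [4] reached the same conclusion for amplitude estimation.

The hard completions in [1] are Haar-random, and those in [4] carry more independent phases than the algorithm has queries. Unitary access, however, is usually motivated by data that come from a circuit or a device of moderate complexity. A circuit of polynomial size on $n$ qubits is far from Haar-random. It also acts in dimension $N=2^n$, so the known dimension-dependent algorithms [11–13] are of no use for it.

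In this work we determine the power of forward access in terms of the description length of $U$. When this length is small, inverse access gives at most a quadratic advantage for any task. For estimating expectation values it does not improve the dependence on the accuracy at all.

### 1.1 Main Results

**Setting.** An *$s$-bit family* is a known set of at most $2^s$ unitaries of any common dimension. Unknown circuits with $G$ arbitrary two-qubit gates are covered with $s=\widetilde O(G)$ (Section 2.2). As in [1], a forward-only algorithm makes uncontrolled queries to $U$. A *two-way* algorithm may also query $U^\dagger$, $U^*$ and $U^\top$.

**Main theorems.**

**Theorem 1.1** (Informal version of Theorems 3.1, 4.2 and 4.4). *On an $s$-bit family, the acceptance probability of any $k$-query two-way algorithm can be estimated to error $\eta$ with $\widetilde O(sk^2/\eta)$ forward queries. In the worst case, $\widetilde\Omega(sk^2)$ queries are necessary at constant $\eta$, and $\Omega(k^2/\eta)$ are necessary at logarithmic $s$.*

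Without a bound on $s$, one inverse query can be worth exponentially many forward queries [8]. Theorem 1.1 excludes any superpolynomial query separation for polynomial-size circuits. It applies, for example, to out-of-time-order correlators, which it estimates with Heisenberg scaling and without time reversal.

**Theorem 1.2** (Informal version of Theorems 3.2 and 4.5). *The forward-only query complexity of estimating $\langle0|U^\dagger OU|0\rangle$ to error $\eta$, for $\|O\|\le1$ and in the worst case over $s$-bit families, is $\widetilde\Theta(\min\{\sqrt s/\eta,\,1/\eta^2\})$.*

Thus forward access beats sampling precisely when the description of $U$ is shorter than the number of samples, up to logarithmic factors.

**Theorem 1.3** (Informal version of Theorems 5.1 and 5.4). *Every class of fixed VC dimension $d$ can be agnostically learned to excess error $\varepsilon$ with $\widetilde O(s^{3/2}\varepsilon^{-2d/(d+1)})$ forward queries. For $d\ge2$, some classes require $\Omega(\varepsilon^{-2d/(d+1)})$ queries, even for circuits with $O(\log^2(1/\varepsilon))$ gates.*

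Classical examples and copies still require $\Omega(\varepsilon^{-2})$ samples for small circuits, since two distributions on a single input already force this bound. Theorem 1.3 is therefore a polynomial quantum advantage for every nontrivial VC class, obtained without inverse access. Realizable learning behaves differently. It gains an advantage on the examples used in [1], but none on large domains (Section 5.3).

**Table 1.** Forward-only complexity, for fixed $d$ and constant confidence. Lower bounds take the worst case over families and concept classes.

| Task | No promise on $U$ | $s$-bit upper bound | $s$-bit lower bound |
|---|---|---|---|
| Simulating $k$ two-way queries | unbounded [8] | $\widetilde O(sk^2)$ | $\widetilde\Omega(sk^2)$ |
| Expectation value | $\Theta(\eta^{-2})$ [1, 4] | $\widetilde O(\min\{\sqrt s/\eta,\eta^{-2}\})$ | $\widetilde\Omega(\min\{\sqrt s/\eta,\eta^{-2}\})$ |
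| Agnostic learning | $\Theta(\varepsilon^{-2})$ [1] | $\widetilde O(s^{3/2}\varepsilon^{-2d/(d+1)})$ | $\Omega(\varepsilon^{-2d/(d+1)})$ |
| Realizable learning | $\Theta(\varepsilon^{-1})$ [1] | $O(\varepsilon^{-1})$, by sampling | $\Omega(\varepsilon^{-1})$ |

### 1.2 Method

**A surrogate for the inverse.** Place a prior on the family and let $\bar U$ be the posterior mean of $U$. If $\bar U$ has a singular value below $1-\gamma$, one forward query on the corresponding singular vector yields $\Omega(\gamma)$ bits about $U$. Only $s$ bits can be gained, so after $O(s/\gamma)$ queries $\bar U$ is nearly unitary on average.

The matrices $\bar U$ and $\bar U^\dagger$ have the same singular values. Hence the unitary part $V$ of $\bar U$ predicts $U^\dagger$ as well as it predicts $U$, with mean-square error $\gamma$ on every known input. This does not require learning $U$ in operator norm, which can take exponentially many queries [15].

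**A first-order correction.** Substituting $V$ for $U$ gives error of order $\sqrt\gamma$, which is only the sampling rate. We therefore expand the acceptance probability around $V$. The remainder beyond first order is $O(k^2\gamma)$ in expectation. The first-order term is the real part of a linear functional of $U$, whatever kinds of queries the algorithm makes.

This functional reduces to four numbers of the form $\operatorname{Tr}(V^\dagger U\rho)$. Each has modulus $1-O(\gamma)$, so it can be raised to a power of order $1/\gamma$ without decaying. Phase estimation then finds it with Heisenberg scaling, using forward queries only.

**Lower bounds.** We attach an unknown phase $z$ to a hidden input of $U$. The state of a forward-only algorithm is a polynomial in $z$ in which $\bar z$ never occurs, so a visit to the hidden input cannot be erased. With many hidden inputs, we show that forward queries behave like classical queries to a table, each of which costs a full classical search.

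### 1.3 Related Works

**Lower bounds without inverses.** Besides [1, 4], Wang, Carolan and Childs [5] and Goldin [6] proved forward-only lower bounds for state distinguishing. The former ask for Heisenberg scaling with a milder dependence on the dimension, and Theorem 3.2 provides this for small circuits. Cotler, Schuster and Mohseni [9] separated time-ordered from out-of-time-order experiments. Separations based on pseudorandom unitaries [10] hold for small circuits, but they are computational and so are consistent with our results.

Allen, Caro, Chen, Gur and Lowe [7] proved a forward-only lower bound for search with a systematic phase error. Lemma 4.1 uses the same mechanism, with a potential in the style of Regev and Schiff [22]. We do not claim the hardness of unknown-phase search as new.

**Upper bounds without inverses.** Chen [11] obtained state and amplitude estimation with $O(N^{3/2}/\eta)$ forward queries. Unitary tomography [12] and unitary inversion [13, 14] also have costs polynomial in $N$. Zhao et al. [15] learn $G$-gate unitaries in average-case distance with $\widetilde O(G/\eta^2)$ queries, and their Heisenberg-limited variant pays a factor $\sqrt N$. Our bounds have no dependence on $N$ beyond the description length.

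**Small promises.** For Boolean oracles, Aaronson and Ben-David [16] showed that $k$ quantum queries on a promise of size $2^s$ can be replaced by $O(sk^2)$ classical queries, in the spirit of Servedio and Gortler [17]. The constant-error case of Theorem 1.1 is an analogue for the direction of a unitary query.

**Borrowed tools.** We use random-basis bounds on accessible information [18], one-step estimators from semiparametric statistics [19], robust phase estimation [20], and the removal of controls [21]. The lower bounds use recorded phases [4, 23] and nonnegative juntas [24]. The learner uses Haussler's packing bound [25] and random projections [27]. The exponent $2d/(d+1)$ is known from the theory of $\varepsilon$-approximations [26].

### 1.4 Conclusion

The loss of all advantage proved in [1] depends on completions with long descriptions. For small circuits, inverse access is worth at most a quadratic factor in queries, and forward access alone gives an advantage in estimation and in agnostic learning.

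Three questions remain open. Theorem 1.1 is tight in $(s,k)$ and in $(k,\eta)$, but we do not know the joint dependence on all three parameters. We have not optimized the power of $s$ in Theorem 1.3. Finally, our algorithms are not time-efficient, and it would be useful to know for which circuit families they can be made so.

**Organization.** Section 2 fixes the model. Section 3 removes inverse queries, Section 4 proves the lower bounds, and Section 5 treats PAC learning. The appendices contain five deferred proofs.

## 2 Preliminaries

### 2.1 Basic notation and distances

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_1$ for the trace norm, and $P_v$ for the projector onto a unit vector $v$. The trace distance between pure states is at most their Euclidean distance. Identity factors on ancillas are omitted.

The set of $K$th roots of unity is $\mathbb T_K$. For a distribution $\mathcal D$ and a function $g$, we write $\mathcal D(g)$ for the mean of $g$. A tilde hides factors polylogarithmic in the parameters, and a subscript $d$ allows constants to depend on $d$.

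### 2.2 Access models and description length

**Definition 2.1.** An *$s$-bit family* is a set $\mathcal U$ of at most $2^s$ unitaries on $\mathbb C^N$. A *forward-only algorithm* for $\mathcal U$ may depend on $\mathcal U$ and use arbitrary known operations. It makes uncontrolled queries to an unknown $U\in\mathcal U$ and must succeed for every such $U$.

Our upper bounds have success probability at least $3/4$. Our lower bounds assume only $2/3$.

A $k$-query two-way algorithm $\mathcal B$ has a purified final state
$$\Psi(U)=A_kO_kA_{k-1}\cdots O_1A_0|0\rangle,$$
where the $A_i$ are known unitaries and each $O_i$ is a specified one of $U,U^\dagger,U^*,U^\top$. Choosing the type adaptively costs a factor of four. We denote the output state by $\rho_{\mathcal B}(U)$ and the acceptance probability by $p_{\mathcal B}(U)$. Neither depends on the global phase of $U$.

**Circuits.** Take any set of $n$-qubit circuits with at most $G$ two-qubit gates. Round each gate to accuracy $\zeta/(2G)$ and keep one circuit from each resulting cell. This gives a $\zeta$-net in operator norm with $s=O(G\log(nG/\zeta))$. Replacing $U$ by its net point changes the output of a $q$-query algorithm by at most $q\zeta$. It changes $p_{\mathcal B}$, expectation values and classification errors by $O(k\zeta)$. With $\zeta$ inverse polynomial in the parameters, all our upper bounds hold for such circuits with $s=\widetilde O(G)$.

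**PAC learning.** Let $\mathcal X$ be finite and $\mathcal C\subseteq\{0,1\}^{\mathcal X}$. For a distribution $\mathcal D$ on $\mathcal X\times\{0,1\}$, let $\operatorname{err}_{\mathcal D}(h)=\Pr[h(x)\ne y]$. An agnostic learner outputs $h$, possibly outside $\mathcal C$, with
$$\operatorname{err}_{\mathcal D}(h)\le\min_{c\in\mathcal C}\operatorname{err}_{\mathcal D}(c)+\varepsilon.$$
In realizable learning the minimum is promised to be zero. The oracle prepares the quantum example $U|0\rangle=\sum_{x,y}\sqrt{\mathcal D(x,y)}\,|x,y\rangle$.

### 2.3 Controlled queries and priors

The next lemma lets us design algorithms with a prior and with controlled queries. The construction that removes the controls is due to Tang and Wright [21].

**Lemma 2.2.** *Consider a task whose success condition is invariant under the global phase of $U$. Let $K>q$ and $\mathcal U_K=\{zU:z\in\mathbb T_K,\ U\in\mathcal U\}$. Suppose that, for every prior on $\mathcal U_K$, some algorithm with $q$ controlled forward queries has average failure probability at most $1/5$. Then some $q$-query forward-only algorithm fails with probability at most $1/4$ on every $U\in\mathcal U$.*

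*Proof.* The vectors of failure probabilities of $q$-query algorithms form a convex set. The minimax theorem, applied to its closure, gives an algorithm with controlled queries that fails with probability at most $1/4$ on all of $\mathcal U_K$.

Its final state on $zU$ is $\sum_{c=0}^qz^c\Psi_c$, where $\Psi_c$ collects the branches in which the control is on exactly $c$ times. Averaging over $z\in\mathbb T_K$ gives $\sum_c\Psi_c\Psi_c^\dagger$.

To produce this state without controls, add a counter and a spare register. When the control is on, increment the counter. When it is off, use controlled swaps to route the query to the spare register. The final state is $\sum_c\Psi_c\otimes|c\rangle\otimes U^{q-c}|0\rangle$, and discarding the added registers gives the required mixture. ∎

## 3 Reduction from two-way queries to forward queries

### 3.1 The reduction theorems

**Theorem 3.1.** *Let $0<\eta<1$, let $\mathcal B$ be a $k$-query two-way algorithm, and let $\mathcal U$ be an $s$-bit family with $s\ge\log_2(2k/\eta)$.*

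1. *A forward-only algorithm with $O(sk^2/\eta)$ queries estimates $p_{\mathcal B}(U)$ to additive error $\eta$.*
2. *A forward-only algorithm with $O(sk^2/\eta^2)$ queries outputs a classical description of a state within trace distance $\eta$ of $\rho_{\mathcal B}(U)$.*

**Theorem 3.2.** *Let $0<\eta<1$, let $O$ be a known observable with $\|O\|\le1$, and let $\mathcal U$ be an $s$-bit family with $s\ge\log_2(2/\eta)$. A forward-only algorithm estimates $\langle0|U^\dagger OU|0\rangle$ to additive error $\eta$ with $O(\min\{\sqrt s/\eta,1/\eta^2\})$ queries.*

We apply Lemma 2.2 with $K=2^{\lceil Cs\rceil}$. Then $\ln|\mathcal U_K|=O((1+C)s)$. All query counts below are $O((1+C)2^{3s})$, which is less than $K$ for a large constant $C$.

For the rest of this section, $U$ is therefore drawn from a known prior on $\mathcal U_K$ and controlled queries are available. Expectations and probabilities include the draw of $U$.

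### 3.2 Learning a surrogate for the inverse

**Lemma 3.3.** *For $0<\gamma\le1$, there is a procedure with $O(s/\gamma)$ controlled queries whose classical transcript determines a unitary $V$ with the following property. Put $\Delta=U-V$. For every density operator $\rho$ determined by the transcript,*
$$\mathbf E\operatorname{Tr}(\rho\,\Delta^\dagger\Delta)\le\gamma,\qquad\mathbf E\operatorname{Tr}(\rho\,\Delta\Delta^\dagger)\le\gamma.$$

*Proof.* Let $\pi_t$ be the posterior after $t$ steps. Write $\mathbf E_{\pi_t}U=V_tS_t$, with $V_t$ unitary and $0\preceq S_t\preceq I$. Let $\sigma_t$ be the least eigenvalue of $S_t$, with unit eigenvector $x_t$, and put $\gamma_t=2(1-\sigma_t)$. Expanding gives
$$\begin{aligned}\mathbf E_{\pi_t}(U-V_t)^\dagger(U-V_t)&=2(I-S_t)\preceq\gamma_tI,\\ \mathbf E_{\pi_t}(U-V_t)(U-V_t)^\dagger&=2V_t(I-S_t)V_t^\dagger\preceq\gamma_tI.\end{aligned}\tag{1}$$

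Step $t+1$ uses one query to prepare $\phi_U=(|0\rangle x_t+|1\rangle Ux_t)/\sqrt2$ and measures it in an orthonormal basis. We claim that some basis yields at least $\gamma_t/32$ nats of information about $U$.

Let $\tau$ be the trace distance between $\phi_U$ and $\phi_{U'}$, and let $w=\langle Ux_t|U'x_t\rangle$. Then
$$\tau^2=1-|1+w|^2/4\ge(1-\operatorname{Re}w)/2.$$
For independent $U,U'\sim\pi_t$ we have $\mathbf Ew=\sigma_t^2$. Hence $\mathbf E\tau^2\ge(1-\sigma_t^2)/2\ge\gamma_t/4$.

Let $Q_U$ be the outcome distribution in a Haar-random basis. The operator $X=P_{\phi_U}-P_{\phi_{U'}}$ has eigenvalues $\pm\tau$ and otherwise zero. If $g$ is a standard complex Gaussian vector, then
$$\mathbf E_{\rm basis}\operatorname{TV}(Q_U,Q_{U'})=\tfrac12\mathbf E|g^\dagger Xg|=\tfrac\tau2\mathbf E|e_1-e_2|=\tfrac\tau2,$$
where $e_1,e_2$ are independent exponential variables of mean one.

For a fixed basis, put $\bar Q=\mathbf E_{\pi_t}Q_U$. By Pinsker's inequality and the triangle inequality, the mutual information is at least
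$$2\,\mathbf E\operatorname{TV}(Q_U,\bar Q)^2\ge\tfrac12\mathbf E\operatorname{TV}(Q_U,Q_{U'})^2.$$
By Jensen's inequality, the average of this over bases is at least $\mathbf E\tau^2/8\ge\gamma_t/32$. This proves the claim.

The chain rule for mutual information now gives $\sum_{t<q}\mathbf E\gamma_t\le32\ln|\mathcal U_K|$. For $q=\lceil32\ln|\mathcal U_K|/\gamma\rceil$, some $t<q$ depending only on the prior has $\mathbf E\gamma_t\le\gamma$. Stop at this step, set $V=V_t$, and apply (1). ∎

Complex conjugation preserves norms. So for every $F\in\{\Delta,\Delta^\dagger,\Delta^*,\Delta^\top\}$, and every vector $x$ of norm at most one that is determined by the transcript,
$$\mathbf E\|Fx\|^2\le\gamma.\tag{2}$$
The vector $x$ may include ancillas.

### 3.3 Estimating the first-order term

The following form of robust phase estimation is proved in Appendix A.

**Lemma 3.4.** *Let $\rho$ be a known state, let $W$ be a unitary with controlled forward access, and put $a=\operatorname{Tr}(W\rho)$. Given $\beta>0$ and $0<\eta<1$, there is an algorithm with $O(1/\eta+\beta/\eta^2)$ queries that, whenever $|a|\ge1-\beta$, estimates $a$ to error $\eta$ with probability at least $0.99$.*

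**Lemma 3.5.** *After running Lemma 3.3, let $X$ be a matrix determined by the transcript, with $\|X\|_1\le1$. Then $\operatorname{Tr}(\Delta X)$ can be estimated to error $\eta$ with $O(1/\eta+\gamma/\eta^2)$ further queries and failure probability at most $1/10$.*

*Proof.* Put $W=V^\dagger U$. Splitting the Hermitian and anti-Hermitian parts of $XV$ by sign gives $XV=\sum_{j=0}^3i^jc_j\rho_j$, with states $\rho_j$ and $0\le c_j\le1$. With $a_j=\operatorname{Tr}(W\rho_j)$,
$$\operatorname{Tr}(\Delta X)=\operatorname{Tr}((W-I)XV)=\sum_ji^jc_j(a_j-1).$$
Since $\Delta^\dagger\Delta=2I-W-W^\dagger$, Lemma 3.3 gives $\mathbf E(1-\operatorname{Re}a_j)\le\gamma/2$. By Markov's inequality, $|a_j|\ge1-50\gamma$ except with probability $1/100$.

Apply Lemma 3.4 to each $a_j$, with $\beta=50\gamma$ and error $\eta/4$. The total failure probability is at most $8/100$. ∎

### 3.4 Proofs of the reduction theorems

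*Proof of Theorem 3.1.* (1) Writing out both bra and ket gives
$$p_{\mathcal B}(U)=\langle0|B_0O_1B_1\cdots O_{2k}B_{2k}|0\rangle,$$
where the $B_i$ are known contractions and each $O_i$ is one of the four versions of $U$. Run Lemma 3.3 with $\gamma=\eta/(40k^2)$. Write $O_i=\widehat O_i+F_i$, where $\widehat O_i$ and $F_i$ are the same versions of $V$ and $\Delta$.

Expand the product and group the terms by the first and last positions that carry an $F$. This gives the exact identity
$$p_{\mathcal B}(U)=p_{\mathcal B}(V)+\sum_i\langle l_i|F_i|r_i\rangle+\sum_{i<j}\langle l_i|F_iM_{ij}F_j|r_j\rangle.\tag{3}$$
Here $\langle l_i|$ is the product to the left of position $i$, and $|r_j\rangle$ is the product to the right of position $j$, both evaluated with $V$. The middle factor $M_{ij}$ is the product between the two positions, evaluated with $U$.

The vectors $l_i,r_j$ are determined by the transcript and have norm at most one, and $\|M_{ij}\|\le1$. Each term of the last sum has modulus at most $\|F_i^\dagger l_i\|\,\|F_jr_j\|$. By (2) and Cauchy–Schwarz, the last sum has expected modulus at most $\binom{2k}2\gamma\le\eta/20$. It therefore exceeds $\eta/2$ in modulus with probability at most $1/10$.

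Each term $\langle l_i|F_i|r_i\rangle$ equals $\operatorname{Tr}(\Delta X_i)$ or its complex conjugate, for a known $X_i$ with $\|X_i\|_1\le1$. To see this, trace the ancillas out of $|r_i\rangle\langle l_i|$, and note that transposition and conjugation preserve the trace norm.

Since $p_{\mathcal B}$ is real, we may take real parts in (3). The first sum then becomes $2k\operatorname{Re}\operatorname{Tr}(\Delta X)$, where $X=\frac1{2k}\sum_iX_i$. Lemma 3.5 estimates $\operatorname{Tr}(\Delta X)$ to error $\eta/(4k)$ with $O(k/\eta+\gamma k^2/\eta^2)=O(k/\eta)$ queries.

Output $p_{\mathcal B}(V)$ plus the estimated first-order term. The error is at most $\eta$ with probability at least $4/5$. The total cost is $O(s/\gamma+k/\eta)=O(sk^2/\eta)$.

(2) Take $\gamma=\eta^2/(25k^2)$ and output $\rho_{\mathcal B}(V)$. By telescoping, $\|\Psi(U)-\Psi(V)\|\le\sum_i\|F_ix_i\|$, where $x_i$ is the state before query $i$ when $\mathcal B$ runs on $V$. By (2), this has expectation at most $k\sqrt\gamma=\eta/5$. Markov's inequality finishes the proof. ∎

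*Proof of Theorem 3.2.* Sampling gives $O(1/\eta^2)$, so assume $\gamma:=\sqrt s\,\eta\le1$. After running Lemma 3.3, write
$$\langle0|U^\dagger OU|0\rangle=\langle0|V^\dagger OV|0\rangle+2\operatorname{Re}\langle0|V^\dagger O\Delta|0\rangle+\langle0|\Delta^\dagger O\Delta|0\rangle.$$
The first term is known. Lemma 3.5, with $X=|0\rangle\langle0|V^\dagger O$, estimates the second to error $\eta/2$.

For the third term, prepare $(|0\rangle\otimes U|0\rangle+|1\rangle\otimes V|0\rangle)/\sqrt2$ and measure the first qubit in the basis $|\pm\rangle$. Outcome $-$ leaves the subnormalized vector $\Delta|0\rangle/2$. On this outcome, measure $O$ and record four times the result. On the other outcome, record zero.

The recorded variable is unbiased for the third term, and its second moment is at most $4\|\Delta|0\rangle\|^2$. By (2), the mean of $\lceil160\gamma/\eta^2\rceil$ repetitions has mean-square error at most $\eta^2/40$. It is thus within $\eta/2$ of the third term with probability at least $9/10$.

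The total cost is $O(s/\gamma+1/\eta+\gamma/\eta^2)=O(\sqrt s/\eta)$. ∎

## 4 Lower bounds for families with short descriptions

### 4.1 One hidden direction

Let $U_0|0\rangle=\psi_0$, and let $(\phi_j)_j$ be a finite list of unit vectors orthogonal to $\psi_0$. Fix $0<\alpha\le\pi/2$. For $|z|=1$, let $W_{j,z}$ be the unitary that acts as
$$\psi_0\mapsto\psi_j:=\cos\alpha\,\psi_0+\sin\alpha\,\phi_j,\qquad\phi_j\mapsto z(\cos\alpha\,\phi_j-\sin\alpha\,\psi_0),$$
and as the identity on the orthogonal complement. Then $U_{j,z}=W_{j,z}U_0$ prepares $\psi_j$ for every $z$.

**Lemma 4.1.** *Suppose $\|\mathbf E_jP_{\phi_j}\|\le\kappa$ for uniform $j$. Put $\lambda=4\alpha^2+6\kappa$, and let $z$ be uniform in $\mathbb T_K$ with $K=\lceil1/\lambda\rceil$. If a $q$-query forward-only algorithm and output events $\mathcal E_j$ satisfy*
$$\mathbf E_{j,z}\Pr_{U_{j,z}}[\mathcal E_j]-\mathbf E_j\Pr_{U_0}[\mathcal E_j]\ge\tfrac16,$$
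*then $q\ge1/(36\lambda)$.*

The proof is in Appendix B.

**Theorem 4.2.** *For $k\ge1$ and $0<\eta\le1/3$, there are an $O(\log(k/\eta))$-bit family and a $k$-query two-way algorithm $\mathcal B$ for which estimating $p_{\mathcal B}(U)$ to error $\eta$ requires $\Omega(k^2/\eta)$ forward queries.*

*Proof.* Let $k'$ be the largest odd integer not exceeding $k$, and put $\alpha=\arcsin(\sqrt{3\eta})/k'$. Take $U_0=I$ and $\phi_j=|j\rangle$ for $1\le j\le\lceil\alpha^{-2}\rceil$, so that $\kappa\le\alpha^2$. The family consists of $I$ and all the $U_{j,z}$.

Let $\mathcal B$ run amplitude amplification [28] with $k'$ queries and accept on a nonzero outcome. Then $p_{\mathcal B}(I)=0$ and $p_{\mathcal B}(U_{j,z})=\sin^2(k'\alpha)=3\eta$. An estimator separates these cases with advantage $1/3$. Lemma 4.1 gives $q=\Omega(\alpha^{-2})=\Omega(k^2/\eta)$. ∎

### 4.2 Many hidden locations

Let $f:[n]\to\{0,1\}^w$ be a table. A *key* $\omega=(h_x,z_x)_{x\in[n]}$ assigns to each entry a location $h_x\in[L]$ and a phase $z_x\in\mathbb T_K$. Define
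$$U_{f,\omega}|x,y,c\rangle=\begin{cases}z_x|x,y,c\oplus f(x)\rangle,&y=h_x,\\|x,y,c\rangle,&y\ne h_x.\end{cases}$$
A *nonnegative $R$-junta sum* is a function $J(f)=\sum_{|S|\le R}J_S(f|_S)$ with every $J_S\ge0$.

The next lemma says that $q$ forward queries read only about $q/L$ entries, and read them classically. It is proved in Appendix C.

**Lemma 4.3.** *Let $1\le q<K$, and let $R\ge6q/L+2\log_2q+16$ be an integer. Let $\nu$ be a distribution of keys under which the pairs $(h_x,z_x)$ are uniform and $(2R+2)$-wise independent. For every $q$-query forward-only algorithm and output event $\mathcal E$, there is a nonnegative $R$-junta sum $J$ such that*
$$\Bigl|\mathbf E_{\omega\sim\nu}\Pr_{U_{f,\omega}}[\mathcal E]-J(f)\Bigr|\le0.01\qquad\text{for every }f.$$

**Theorem 4.4.** *There is a constant $C$ such that the following holds whenever $s,k\ge2$ and $\min\{s,k\}\ge C\log^2(sk)$. For some $s$-bit family and some $k$-query two-way algorithm $\mathcal B$, estimating $p_{\mathcal B}(U)$ to error $1/3$ requires $\Omega(sk^2/\log^3(sk))$ forward queries.*

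*Proof.* Let $R=\Theta(s/\log(sk))$ and $L=\Theta(k^2/\log^2(sk))$ be powers of two, with small implied constants. Put $K=RL$ and $n=2^m=128R^2$, and identify $[n]$ with $\mathbb F_2^m$.

*The family.* Draw the key, and independently a function $g:\mathbb F_2^m\to\{0,1\}^{3m}$, from uniform $(2R+2)$-wise independent families. Random polynomials over a binary field provide these with $O(R\log(RL))$ seed bits. Define
$$f_r(x)=\bigl(1,\;g(\min\{x,x\oplus r\})\bigr),\qquad r\in\mathbb F_2^m.$$
The unitaries $U_{f_r,\omega}$ form an $s$-bit family.

*The two-way algorithm.* Apply $U$ with $c=0$, copy $c$, and apply $U^\dagger$. This cancels $z_x$ and gives a standard XOR query to the function that equals $f(x)$ at $y=h_x$ and zero elsewhere. Its first bit marks $h_x$. Exact Grover search [28] and uncomputation therefore implement a coherent query to $f$ with $O(\sqrt L)$ two-way queries.

Let $\mathcal B$ draw $m+3$ samples as in Simon's algorithm [29], and accept if they span $\mathbb F_2^m$. It uses $O(m\sqrt L)\le k$ queries. If $r\ne0$, it never accepts. If $r=0$ and $g$ is injective, it accepts with probability at least $7/8$. The function $g$ is injective with probability at least $0.99$.

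*The lower bound.* Suppose an estimator uses $q=\lfloor RL/12\rfloor$ queries, and let $\mathcal E$ be the event that its output exceeds $1/2$. For large $C$, Lemma 4.3 applies. It gives $J$ with $\mathbf EJ(f_0)\ge0.65$ and $\mathbf EJ(f_r)\le1/3+0.01$, where $r$ is uniform and nonzero.

Fix $S$ with $|S|\le R$. With probability at least $0.99$ over $r$, no two elements of $S$ differ by $r$. For such $r$, the restrictions $f_r|_S$ and $f_0|_S$ have the same distribution. Since $J_S\ge0$, we get $\mathbf EJ(f_r)\ge0.99\,\mathbf EJ(f_0)>0.6$, a contradiction. ∎

**Theorem 4.5.** *There is a constant $C$ such that the following holds for $\eta\le1/C$ and $s\ge C\log^2(1/\eta)$. For some $s$-bit family and some projector $O$, estimating $\langle0|U^\dagger OU|0\rangle$ to error $\eta$ requires*
$$\Omega\Bigl(\min\Bigl\{\frac1\eta\sqrt{\frac s{\log(1/\eta)}},\ \frac1{\eta^2}\Bigr\}\Bigr)$$
*forward queries.*

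*Proof.* Let $n$ be the largest power of two not exceeding $\min\{cs/\log(1/\eta),\eta^{-2}\}$, for a small constant $c$. Let $L$ be the largest power of two not exceeding $1/(\sqrt n\,\eta)$, and put $K=nL$.

Take one-bit tables and fully uniform keys. Let $U=U_{f,\omega}H$, where $H$ applies Hadamard gates to the $x$ and $y$ registers. These unitaries form an $s$-bit family. If $O$ projects the last qubit onto $|1\rangle$, then
$$\langle0|U^\dagger OU|0\rangle=\frac1{nL}\sum_xf(x).$$

Put $\theta=3/\sqrt n$, so that $\eta\le\theta/(2L)$. For large $C$ we have $\theta\le0.1$. Let $\mathbf E_b$ denote expectation over tables with independent bits of mean $1/2+b$.

Put $R=\lfloor n/2000\rfloor$ and suppose an estimator uses $q=\lfloor RL/12\rfloor$ queries. Apply Lemma 4.3 to the event that its output exceeds $1/(2L)$. By Hoeffding's inequality, under $b=\pm\theta$ the mean of $f$ is more than $\theta/2$ away from $1/2$, on the corresponding side, except with probability $e^{-4.5}<0.012$. Hence
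$$\mathbf E_\theta J\ge0.648,\qquad\mathbf E_{-\theta}J\le0.352,\qquad\mathbf E_{3\theta}J\le1.01.$$

For either choice of sign,
$$(\tfrac12\mp\theta)(\tfrac12\pm3\theta)=(\tfrac12\pm\theta)^2-4\theta^2\ge(1-25\theta^2)(\tfrac12\pm\theta)^2.$$
Apply this to each bit of each assignment to $S$, and then use Cauchy–Schwarz on the nonnegative terms of $J$. This gives
$$\mathbf E_\theta J\le(1-25\theta^2)^{-R/2}\sqrt{\mathbf E_{-\theta}J\cdot\mathbf E_{3\theta}J}\le1.06\cdot0.597<0.648,$$
a contradiction. So $\Omega(nL)=\Omega(\sqrt n/\eta)$ queries are required. ∎

## 5 Quantum PAC learning with forward queries to small circuits

### 5.1 Forward-query upper bound for agnostic learning

Put $\mathcal Z=\mathcal X\times\{0,1\}$. In this subsection we only assume that measuring a register of $U|0\rangle$ gives a sample from a distribution $\mathcal D_U$ on $\mathcal Z$. Arbitrary phases and garbage are allowed.

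**Theorem 5.1.** *Let $\mathcal C$ have VC dimension $d\ge1$, let $\mathcal U$ be an $s$-bit family with $s\geq1$, and let $0<\varepsilon,\delta\le1/4$. There is a proper forward-only agnostic learner with failure probability at most $\delta$ that uses*
$$\widetilde O_d\bigl(s^{3/2}\varepsilon^{-2d/(d+1)}\bigr)\cdot\log(1/\delta)$$
*queries.*

The proof uses two lemmas, established in Appendices D and E. The first extends Theorem 3.2 to vectors of any dimension.

**Lemma 5.2.** *Let $\Phi$ be a known map from $\mathcal Z$ to the unit ball of a Euclidean space, and let $0<\eta<1$. On an $s$-bit family, $\widetilde O(s^{3/2}/\eta)$ forward queries estimate $\mathcal D_U(\Phi)$ to Euclidean error $\eta$ with probability at least $0.9$.*

The second writes every set in a VC class as a linear function of one feature map, up to a small residual.

**Lemma 5.3.** *Let $\mathcal F$ be a class of subsets of $\mathcal Z$ with VC dimension at most $d$, let $\mu$ be a distribution on $\mathcal Z$, and let $0<p<1$. There is a map $\Phi$ from $\mathcal Z$ to a Euclidean unit ball such that every $F\in\mathcal F$ has a decomposition $1_F=\langle w_F,\Phi\rangle+r_F$ with*
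$$\|w_F\|\le B=O_d\bigl(p^{-(d-1)/2}\log^{3/2}(2/p)\bigr),\qquad|r_F|\le1,\qquad\mu(r_F^2)\le3p.$$

*Proof of Theorem 5.1.* Write $\mathcal D=\mathcal D_U$. Put $p=\varepsilon^{2/(d+1)}\ge\varepsilon$ and $\gamma=\varepsilon^2/(400p)$.

Draw $m=\lceil2(s+3)/\gamma\rceil$ classical examples, and let $\mu$ maximize the likelihood among the distributions of the family. Consider a distribution $\mathcal D'$ with $\|\sqrt{\mathcal D'}-\sqrt{\mathcal D}\|^2>\gamma$. Apply Markov's inequality to the square root of the likelihood ratio. It shows that $\mathcal D'$ is at least as likely as $\mathcal D$ with probability at most $(1-\gamma/2)^m$. By a union bound, $\|\sqrt\mu-\sqrt{\mathcal D}\|^2\le\gamma$ with probability at least $0.95$.

The error sets $F_c=\{(x,y):c(x)\ne y\}$ have VC dimension at most $d$. Apply Lemma 5.3 to these sets and $\mu$. Writing $\mathcal D-\mu=(\sqrt{\mathcal D}-\sqrt\mu)^2+2\sqrt\mu\,(\sqrt{\mathcal D}-\sqrt\mu)$ and using Cauchy–Schwarz, we obtain for every $F$
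$$|\mathcal D(r_F)-\mu(r_F)|\le\gamma+2\sqrt{3p\gamma}\le\varepsilon/4.$$

Use Lemma 5.2 to find $v$ with $\|v-\mathcal D(\Phi)\|\le\varepsilon/(4B)$. Then $\langle w_{F_c},v\rangle+\mu(r_{F_c})$ is within $\varepsilon/2$ of $\operatorname{err}_{\mathcal D}(c)$ for all $c$ simultaneously. This holds with probability at least $0.85$.

Repeat $O(\log(1/\delta))$ times and take the median estimate for each $c$. If a majority of the runs are uniformly accurate, then so are the medians. A concept with the least median therefore has excess error at most $\varepsilon$.

Each run costs $O(sp/\varepsilon^2)+\widetilde O_d(s^{3/2}p^{-(d-1)/2}/\varepsilon)$ queries. Both $p/\varepsilon^2$ and $p^{-(d-1)/2}/\varepsilon$ equal $\varepsilon^{-2d/(d+1)}$. ∎

### 5.2 Forward-query lower bound for agnostic learning

For $d=1$, Theorem 5.1 already attains the Heisenberg rate $1/\varepsilon$. We now show that the exponent is optimal for larger $d$.

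**Theorem 5.4.** *For every $d\ge2$ and all sufficiently small $\varepsilon$, there are a class of VC dimension $d$ and an $O(\log(1/\varepsilon))$-bit family of quantum-example unitaries on which agnostic learning requires $\Omega_d(\varepsilon^{-2d/(d+1)})$ forward queries. The learner may be improper, and each unitary has a circuit with $O(\log^2(1/\varepsilon))$ two-qubit gates.*

*Proof.* Let $P$ be the largest power of two with $2P\le\varepsilon^{-2/(d+1)}$, and put $\theta=2P\varepsilon\le1$. Take $\mathcal X=\mathbb F_P^d$. For $a\in\mathbb F_P^d$, define
$$t_a(x)=x_1+a_1+\sum_{i=2}^da_ix_i,\qquad c_a=1[t_a=0],\qquad\sigma_a=1[t_a=0]-1[t_a=1].$$

*VC dimension.* The condition $c_a(x)=1$ is one linear equation in $a$. Any $d$ points with independent equations are shattered. Among $d+1$ simultaneously solvable equations, one follows from the others. Hence $\{c_a\}$ has VC dimension $d$.

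*Distributions.* Let $\mathcal D_a(x,y)=(1+(2y-1)\theta\sigma_a(x))/(2P^d)$. Then $\operatorname{err}_{\mathcal D_a}(h)=\frac12-\theta\,\mathbf E_x[\sigma_ah]$, and $\mathbf E_x[\sigma_ac_a]=1/P$. A successful hypothesis must therefore satisfy $\mathbf E_x[\sigma_ah]\ge1/(2P)$.

Call $(a_2,\dots,a_d)$ the slope of $a$. For different slopes, $t_a(x)$ and $t_{a'}(x)$ are independent and uniform. For a common slope, the functions $\sigma_a$ come in pairs of opposite sign, and different pairs have disjoint supports. So, up to sign, the $\sigma_a$ are orthogonal, with mean square $2/P$. By Bessel's inequality, a fixed $h$ succeeds for at most $8P$ values of $a$.

*States.* Let $\psi_0$ be the uniform superposition over $(x,y)$, prepared by Hadamard gates $U_0$. Write the quantum example of $\mathcal D_a$ as $\psi_a=\cos\alpha\,\psi_0+\sin\alpha\,\phi_a$, with $\phi_a\perp\psi_0$. Then
$$1-\cos\alpha=\frac2P\Bigl(1-\frac{\sqrt{1+\theta}+\sqrt{1-\theta}}2\Bigr)\le\frac{\theta^2}P,$$
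so $\alpha^2\le5\theta^2/P=20P\varepsilon^2$.

For each $y$, the amplitude $\phi_a(x,y)$ depends on $x$ only through $t_a(x)$. Its sum over $x$ is the same for both labels, and so vanishes because $\phi_a\perp\psi_0$. Hence vectors $\phi_a$ of different slopes are orthogonal.

For a common slope, the vectors $u_a=\psi_a-\psi_0$ come in pairs, and different pairs have disjoint supports. Also $\|u_a\|^2=2(1-\cos\alpha)\le2\sin^2\alpha$, and $\sin\alpha\,\phi_a=(I-P_{\psi_0})u_a$. It follows that $\|\sum_aP_{\phi_a}\|\le4$, so we may take $\kappa=4P^{-d}$.

*Conclusion.* Apply Lemma 4.1, with $\mathcal E_a$ the event that the output is a successful hypothesis for $\mathcal D_a$. On $U_0$ its average probability is at most $8P^{1-d}\le1/2$. On each $U_{a,z}$ it is at least $2/3$. Since
$$\lambda\le80P\varepsilon^2+24P^{-d}=O_d(\varepsilon^{2d/(d+1)}),$$
the query bound follows. The family has at most $P^{2d}\le\varepsilon^{-4}$ members.

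*Circuit size.* The oracle acts on $n=O(\log(1/\varepsilon))$ qubits. By the spectral theorem, $W_{a,z}$ is a product of two operators $I+(e^{i\varphi}-1)P_v$ with $v\in\operatorname{span}\{\psi_0,\psi_a\}$. Each is a multiply controlled phase conjugated by a circuit that prepares $v$. The controlled phase takes $O(n^2)$ gates without ancillas [30].

The substitution $x_1\mapsto t_a(x)$ takes $O(n^2)$ CNOT and NOT gates. After it, $v$ is a sum of two vectors that factor over the qubits, except for the pair formed by the lowest bit of $t_a$ and the label. With this pair placed last, $v$ is a matrix product state of bond dimension at most two. Such a state is prepared by $O(n)$ two-qubit gates [31]. ∎

### 5.3 Known supports and realizable learning

The lower bounds of [1] use examples supported on $d$ known inputs. On these examples, a short description restores the full quadratic improvement in both settings.

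**Proposition 5.5.** *Suppose every member of an $s$-bit family prepares a quantum example supported on the same $d$ known inputs. Then agnostic learning takes $\widetilde O(d^3\sqrt s/\varepsilon)$ forward queries. If all these examples are realizable, learning takes $\widetilde O(d^3\sqrt{s/\varepsilon})$ forward queries.*

*Proof.* The state $\psi=U|0\rangle$ lies in a known space of dimension $r=2d$. Use Theorem 3.2 and medians to estimate the $r^2$ coordinates of $P_\psi$ in an orthonormal Hermitian basis, each to error $\zeta/r$. This costs $\widetilde O(r^3\sqrt s/\zeta)$ queries.

Choose a state $\psi'$ of the family with $P_{\psi'}$ within Hilbert–Schmidt distance $\zeta$ of the estimate. Then $1-|\langle\psi|\psi'\rangle|^2\le2\zeta^2$.

In the agnostic case, the two distributions are within total variation distance $\sqrt2\,\zeta$. Take $\zeta=\varepsilon/3$ and output the best concept for $\psi'$.

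In the realizable case, let $c'$ be a concept that labels $\psi'$. Cauchy–Schwarz gives $|\langle\psi|\psi'\rangle|^2\le1-\operatorname{err}_{\mathcal D}(c')$, so $\zeta=\sqrt{\varepsilon/2}$ suffices. ∎

For fixed $d$, any completions that make these examples as hard as in [1] therefore need circuits of size $\widetilde\Omega(q)$, where $q$ is the lower bound proved there. On a large domain, in contrast, realizable learning stays hard even for very small circuits.

**Proposition 5.6.** *Let $0<\varepsilon\le1/4$ and $M=\lceil1/\varepsilon\rceil$. Realizable learning of thresholds on $\{0,\dots,M\}$ requires $\Omega(1/\varepsilon)$ forward queries, even for an $O(\log(1/\varepsilon))$-bit family of circuits with $O(\log^2(1/\varepsilon))$ gates.*

*Proof.* Take $U_0=I$, $\psi_0=|0,0\rangle$, $\phi_{j,b}=|j,b\rangle$ for $1\le j\le M$ and $b\in\{0,1\}$, and $\sin^2\alpha=2\varepsilon$. Each resulting example is consistent with a threshold, and success requires $h(j)=b$. On $U_0$ this event has average probability $1/2$.

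Since $\kappa=1/(2M)$, Lemma 4.1 applies with $\lambda=O(\varepsilon)$. Each unitary acts nontrivially on only two basis states, so it has a circuit of the stated size [30]. ∎

## A Proof of Lemma 3.4

We may replace $\beta$ by $\max\{\beta,\eta\}$. Hadamard tests of $W^{\otimes\ell}$ on $\rho^{\otimes\ell}$ estimate $a^\ell$ to error $t$, with failure probability $\delta$, using $O(\ell t^{-2}\log(1/\delta))$ queries. If $\beta\ge1/4$, take $\ell=1$ and we are done.

Otherwise choose $\ell=2^J$ with $1/(4\beta)<\ell\le1/(2\beta)$. Then $|a|^{2^j}\ge1-\ell\beta\ge1/2$ for all $j\le J$.

For $j<J$, estimate $a^{2^j}$ to error $1/8$, with failure probability $2^{j-J}/200$. Estimate $a^\ell$ to error $t=\min\{1/8,\eta\ell/3\}$, with failure probability $1/200$. The total failure probability is at most $1/100$. The cost is
$$O\Bigl(\sum_{j<J}2^j(J-j+1)+\ell/t^2\Bigr)=O\bigl(\ell+1/(\ell\eta^2)\bigr)=O(1/\eta+\beta/\eta^2).$$

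On success, the $j$th estimate equals $a^{2^j}(1+\zeta_j)$, with $|\zeta_j|\le1/4$ and $|\zeta_J|\le2t$. Define $b_j=a(1+\zeta_j)^{2^{-j}}$, using the principal branch. This is a $2^j$th root of the $j$th estimate, and $b_0$ is the first estimate itself.

The argument of $b_j$ is within $2^{-j}\pi/6$ of that of $a$, and hence within $2^{-j}\pi/2$ of that of $b_{j-1}$. Distinct $2^j$th roots are separated by angles of at least $2^{-j}\cdot2\pi$. So $b_j$ is the root nearest in angle to $b_{j-1}$, and the algorithm can compute $b_1,\dots,b_J$ in turn. Finally,
$$|b_J-a|\le\tfrac43|\zeta_J|/\ell\le\eta.\qquad∎$$

## B Proof of Lemma 4.1

If $q\ge K$ there is nothing to prove, so assume $q<K$. Absorb $U_0$ into the known operations and fix $j$. The purified final state $\Psi(z)$ is a polynomial in $z$ of degree at most $q$. Hence $\mathbf E_z\Psi(z)=\Psi(0)$, which is the vector obtained by running the algorithm with the contraction $W_{j,0}$.

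Let $\xi_t$ be the vector just before query $t+1$ in this run, and let $\zeta_t$ be the corresponding vector in the run with the identity. For $t=q$ they denote the final vectors. Define
$$D_t=2-2\operatorname{Re}\langle\zeta_t|\xi_t\rangle,\qquad u_t=\|P_{\phi_j}\zeta_t\|,\qquad v_t=\|P_{\phi_j}\xi_t\|.$$
Then $D_0=0$ and $D_q=\mathbf E_z\|\Psi(z)-\zeta_q\|^2$. We have
$$I-W_{j,0}=(1-\cos\alpha)P_{\psi_0}-\sin\alpha\,\phi_j\psi_0^\dagger+P_{\phi_j},$$
and therefore
$$D_{t+1}-D_t=2\operatorname{Re}\langle\zeta_t|(I-W_{j,0})\xi_t\rangle\le\alpha^2+2\alpha u_t+2u_tv_t\le2\alpha^2+3u_t^2+\tfrac12v_t^2.$$

Each query lowers $\|\xi_t\|^2$ by exactly $v_t^2$. Thus
$$\sum_{t<q}v_t^2=1-\|\xi_q\|^2\le2-2\|\xi_q\|\le D_q.$$
Summing the increments and rearranging gives $D_q\le4\alpha^2q+6\sum_{t<q}u_t^2$.

The vectors $\zeta_t$ do not depend on $j$, so $\mathbf E_ju_t^2\le\kappa$. Hence $\mathbf E_jD_q\le\lambda q$. The difference of probabilities in the lemma is therefore at most $\sqrt{\lambda q}$, which gives $q\ge1/(36\lambda)$. ∎

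## C Proof of Lemma 4.3

Fix $f$ and view the purified state as a vector-valued function of the key. It lies in the algorithm's space tensored with $\bigotimes_x\mathcal F_x$, where $\mathcal F_x=L^2([L])\otimes\mathbb C[z_x]$. Here $[L]$ carries the uniform measure, and the monomials are orthonormal. For polynomials of degree less than $K$ in each variable, this norm equals the root mean square over uniform keys.

**The potential.** On $\mathcal F_x$, let $B_x$ project onto degree zero in $z_x$. Let $A_x=B_xP_u$ project onto the constants, where $u\in L^2([L])$ is the constant function $1$. Define
$$\Gamma_x=A_x+3(B_x-A_x)+2(I-B_x)=2I+B_x-2A_x,\qquad\Gamma=\bigotimes_x\Gamma_x.$$

A query is an isometry $Q$ that is block diagonal in the registers $(x,y)$. On block $(x,y)$ it equals $(I-\Pi_y)+z_x\Pi_yX^{f(x)}$. Here $\Pi_y$ multiplies by $1[h_x=y]$, and $X^{f(x)}$ adds $f(x)$ to the target register. Since $B_xz_x=0$,
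$$Q^\dagger\Gamma_xQ-\Gamma_x=B_x\bigl[2P_u-2(I-\Pi_y)P_u(I-\Pi_y)-\Pi_y\bigr].$$

Let $\xi\in L^2([L])$ be a unit vector, and put $a=\langle u|\xi\rangle$ and $b=\langle u|\Pi_y\xi\rangle$. Then $|b|\le\|\Pi_y\xi\|/\sqrt L$, so the bracket has expectation
$$2|a|^2-2|a-b|^2-\|\Pi_y\xi\|^2\le\frac{4|a|\,\|\Pi_y\xi\|}{\sqrt L}-\|\Pi_y\xi\|^2\le\frac4L.$$
We have $\Gamma_x\succeq I$, and this block of $Q$ acts trivially on the other factors $\mathcal F_{x'}$. Hence
$$Q^\dagger\Gamma Q\preceq(1+4/L)\,\Gamma.\tag{4}$$

**Truncation.** Decompose each $\mathcal F_x$ by $A_x$ and $I-A_x$. Let $T$ project onto the components in which at most $R$ factors lie in the range of $I-A_x$. Then $T$ commutes with $\Gamma$, and $\Gamma\succeq2^R(I-T)$.

Run the algorithm with $T$ inserted after every query. Let $\widetilde\Psi$ be the final vector, and let $e_t$ be the part discarded at step $t$. The initial expectation of $\Gamma$ is one. Known operations preserve it, and $T$ cannot increase it. So (4) gives
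$$\|e_t\|^2\le2^{-R}e^{4q/L}.$$

Both $e_t$ and $\widetilde\Psi$ are sums of functions of at most $R+1$ pairs $(h_x,z_x)$, of degree at most $q<K$. Their squared norms are thus sums of functions of at most $2R+2$ pairs. These have the same mean under $\nu$ as under uniform keys.

For each key, unitarity gives $\|\Psi(\omega)-\widetilde\Psi(\omega)\|\le\sum_t\|e_t(\omega)\|$, where $\Psi$ is the true final state. Therefore
$$\|\Psi-\widetilde\Psi\|_{L^2(\nu)}\le q\,2^{-R/2}e^{2q/L}\le2^{-8}.$$

Let $E$ be the projector of the output event, and put $J(f)=\|E\widetilde\Psi\|^2$. This norm is also the same under $\nu$ as under uniform keys. Both $\Psi$ and $\widetilde\Psi$ have norm at most one. Hence $J(f)$ is within $2^{-7}<0.01$ of the average probability of the event.

**Junta structure.** By orthogonality of the monomials in $(z_x)_x$, the value $J(f)$ is the sum of the squared norms of their coefficients in $E\widetilde\Psi$. Every monomial that survives $T$ involves a set $S$ of at most $R$ variables.

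The entry $f(x)$ enters a query only together with a factor $z_x$, and no operation lowers a degree. The projector $T$ preserves each monomial and does not depend on $f$. So the coefficient of a monomial with variable set $S$ depends on $f$ only through $f|_S$. Grouping the monomials by $S$ shows that $J$ is a nonnegative $R$-junta sum. ∎

## D Proof of Lemma 5.2

Put $b=\sqrt{2\ln(256/\eta)}$. For a vector $\xi$ of independent random signs, let $g_\xi(z)$ be $\langle\xi,\Phi(z)\rangle$ clipped to $[-b,b]$. Hoeffding's inequality gives, for every $z$,
$$\mathbf E_\xi|g_\xi(z)-\langle\xi,\Phi(z)\rangle|\le\int_b^\infty2e^{-t^2/2}\,dt\le2e^{-b^2/2}.$$

Let $\mathcal D=\mathcal D_U$, and let $\mathcal D'$ be another distribution of the family. Suppose $v=\mathcal D(\Phi)-\mathcal D'(\Phi)$ has norm greater than $\eta$. Since $\mathbf E\langle\xi,v\rangle^4\le3\|v\|^4$, the Paley–Zygmund inequality gives $|\langle\xi,v\rangle|>\eta/2$ with probability at least $3/16$.

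By Markov's inequality, clipping changes this difference by more than $\eta/4$ with probability at most $16e^{-b^2/2}/\eta=1/16$. Hence
$$\Pr_\xi\bigl[|\mathcal D(g_\xi)-\mathcal D'(g_\xi)|>\eta/4\bigr]\ge1/8.$$

Draw $m=\lceil8(s+3)\rceil$ independent tests $g_\xi$. Except with probability $2^se^{-m/8}<0.05$, every such $\mathcal D'$ differs from $\mathcal D$ by more than $\eta/4$ on some test.

Each $g_\xi/b$ is an observable of norm at most one. By Theorem 3.2 and medians, we estimate all $m$ values $\mathcal D(g_\xi)$ to error $\eta/8$, with probability at least $0.95$. This takes $\widetilde O(m\sqrt s\,b/\eta)=\widetilde O(s^{3/2}/\eta)$ queries.

Output $\mathcal D'(\Phi)$ for any member $\mathcal D'$ of the family that is within $\eta/8$ of all the estimates. The true distribution qualifies, and no distribution with $\|v\|>\eta$ does. ∎

## E Proof of Lemma 5.3

We use Haussler's theorem [25] in the following form. For every distribution $\nu$ and every $0<t\le1$, the class $\mathcal F$ contains a $t$-net for the distance $\nu(F\triangle F')$ of size at most $a_dt^{-d}$, where $a_d=e(d+1)(2e)^d$.

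Put $J=\lceil\log_2(1/p)\rceil$ and $H=1+2a_dJ2^{J(d-1)}$. Starting from $Y_1=\mathcal Z$, we perform $J$ rounds, stopping early if $\mu(Y_j)=0$.

**Round $j$.** Let $\nu$ be $\mu$ conditioned on $Y_j$. For $0\le i\le J$, take a $2^{-i}$-net $\mathcal N_i$ for $\nu$, with $\mathcal N_0=\{F_0\}$. Give each $F\in\mathcal N_i$ with $i\ge1$ a parent in $\mathcal N_{i-1}$ at distance at most $2^{1-i}$.

The dictionary of this round consists of $1_{F_0}$ and the differences $1_F-1_{\operatorname{parent}(F)}$, one for each level $i\ge1$ and each $F\in\mathcal N_i$. Let $\varphi_j(z)$ be the vector of values of all the dictionary functions at $z$. Then
$$\nu(\|\varphi_j\|^2)\le1+\sum_{i=1}^Ja_d2^{id}2^{1-i}\le H.$$
Put $Z_j=\{z\in Y_j:\|\varphi_j(z)\|^2\le2H\}$ and $Y_{j+1}=Y_j\setminus Z_j$. By Markov's inequality, $\mu(Y_{j+1})\le\mu(Y_j)/2$.

For each $F\in\mathcal F$, choose $F^{(j)}\in\mathcal N_J$ within distance $2^{-J}$ of $F$. Following parents writes $1_{F^{(j)}}$ as a sum of $J+1$ dictionary functions.

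**The decomposition.** The feature space has one block of coordinates for each round. For $z\in Z_j$, let $\Phi(z)$ equal $\varphi_j(z)/\sqrt{2H}$ in block $j$ and zero in the other blocks. On the leftover set, put $\Phi=0$. Then $\|\Phi(z)\|\le1$ everywhere.

In block $j$, let $w_F$ equal $\sqrt{2H}$ on the $J+1$ coordinates used by $F^{(j)}$, and zero on the others. Then
$$\|w_F\|^2\le2HJ(J+1)=O_d\bigl(p^{-(d-1)}\log^3(2/p)\bigr).$$

The residual $r_F=1_F-\langle w_F,\Phi\rangle$ equals $1_F-1_{F^{(j)}}$ on $Z_j$ and $1_F$ on the leftover set. The leftover set has measure at most $2^{-J}$. Hence $|r_F|\le1$ and
$$\mu(r_F^2)\le2^{-J}\sum_j\mu(Y_j)+2^{-J}\le3p.\qquad∎$$
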